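\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Law}{\mathcal L}
\newcommand{\Pp}{\mathcal P_2}
\newcommand{\W}{\mathrm W_1}
\newcommand{\Reg}{\mathcal R}
\newcommand{\env}{\mathbf e}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}

\title{Global Master Equations for Mean Field Games of Controls:\\
An Exact Monotonicity Criterion and a Classification of Benchmark Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider master equations for mean field games of controls with additive noises and data that are Lipschitz in the measure. We assume a Lipschitz fixed-point map, and either a convexity condition in the state or non-degenerate idiosyncratic noise with boundedness conditions on the data. In this setting a global Lipschitz solution exists if and only if the cost satisfies one condition, which we call exchange monotonicity. It contains the Lasry--Lions condition and, given strong monotonicity in the control, the displacement conditions. It also applies to games that satisfy neither.

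The main application concerns games with quadratic control cost and non-degenerate idiosyncratic noise, in which agents pay arbitrary potentials of $x-S(\mu)$ for a Lipschitz benchmark $S$. In dimension $d\ge2$, the master equation is globally well-posed for all time-dependent potentials with bounded Lipschitz gradients and all common noise intensities if and only if $S(\mu)=\Theta\int x\dd\mu+s_0$ with $|\Theta z|^2\le z\cdot\Theta z$. We also obtain global well-posedness for a family of non-separable Hamiltonians with non-convex data.
\end{abstract}

\noindent\textbf{MSC codes.} 35Q89, 49N80, 60H30, 91A16, 93E20.

\section{Introduction}
\subsection{Background}
Mean field games (MFG) go back to Lasry--Lions \cite{LL} and Huang--Caines--Malham\'e \cite{HCM}. In a mean field game of controls (MFGC), the running cost $L$ depends on the joint law $\rho$ of states and controls. When equilibria are unique, the value $V(t,x,\mu)$ should solve the master equation
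\begin{equation}\label{master}
\begin{gathered}
\partial_tV+\frac{\sigma^2+\sigma_0^2}{2}\tr\partial_{xx}V+H(t,x,\partial_xV,\rho)+\mathcal MV=0,\qquad V(T,\cdot,\cdot)=G,\\
\begin{aligned}
\mathcal MV:={}&\int\Big[\partial_\mu V(y)\cdot\partial_pH\big(t,y,\partial_xV(t,y,\mu),\rho\big)+\frac{\sigma^2+\sigma_0^2}{2}\tr\partial_{y\mu}V(y)\\
&\qquad+\sigma_0^2\tr\partial_{x\mu}V(y)\Big]\mu(\mathrm dy)
+\frac{\sigma_0^2}{2}\iint\tr\partial_{\mu\mu}V(y,y')\,\mu(\mathrm dy)\mu(\mathrm dy'),
\end{aligned}\\
\rho=\big(id,\partial_pH(t,\cdot,\partial_xV(t,\cdot,\mu),\rho)\big)\#\mu .
\end{gathered}
\end{equation}
Here $H$ is the Hamiltonian of $L$, and $\sigma,\sigma_0\ge0$ are the idiosyncratic and common noise intensities.

Most global results rest on one of two structural conditions. The first is Lasry--Lions monotonicity; see \cite{CDLL,CD} for smooth data and \cite{MZ} for Lipschitz data. The second is displacement monotonicity \cite{Ahuja,GMMZ}. Other conditions include anti-monotonicity \cite{MZanti} and those of Graber and M\'esz\'aros \cite{GM1,GM2}. Bansil and M\'esz\'aros \cite{BM} showed that the canonical transformation $p\mapsto p-\lambda x$ can reveal a displacement monotonicity that is not visible in the original data.

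For MFGC, the propagation of monotonicity was studied in \cite{MZc}, and classical solutions were constructed in \cite{JM,LLMS}. Our starting point is the work of Li, Liu, Mou and Wu \cite{LLMW} on Lipschitz data. They prove global well-posedness under Lasry--Lions monotonicity with convex data, and under displacement $\lambda$-monotonicity. They also show that several notions of non-smooth solution agree.

\subsection{Motivations}
In \cite{LLMW} the two monotonicity regimes still need different proofs. Even within the displacement regime, \cite[Remark 3.11]{LLMW} shows that $\lambda$-monotonicity is not covered by the semimonotonicity condition of \cite{JM}. Moreover, all these conditions are only sufficient. We ask whether a single condition lies behind them, whether it is necessary, and which further games it solves.

A natural test is the class of \emph{benchmark games}
\begin{equation}\label{bench}
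L=\tfrac12|a|^2+f\big(t,x-S(\mu)\big),\qquad G=g\big(x-S(\mu)\big),
\end{equation}
where an agent is judged by its position relative to a statistic $S(\mu)\in\R^d$ of the population. Costs of this type occur in the tracking model of \cite{HCM} and in relative performance problems \cite{LZ}. If $f$ and $g$ are not convex, then both regimes can fail even when $S$ is the mean (Remark \ref{notold}).

\subsection{Our contributions}
The general results are proved under Assumptions \ref{A1}--\ref{A3}. These ask for Lipschitz gradients, strong convexity in the control, and a Lipschitz fixed-point map. They also ask for either a convexity condition in the state, or $\sigma>0$ together with boundedness conditions on the data.

\subsubsection{An exact criterion}
Let $J(\beta;\alpha)$ be the cost of the control $\beta$ when the population uses $\alpha$. We call the game \emph{exchange monotone} if any two controls $\alpha^1,\alpha^2$ admit deviations $\hat\alpha^1,\hat\alpha^2$ such that
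\[
J(\hat\alpha^1;\alpha^1)+J(\hat\alpha^2;\alpha^2)\le J(\alpha^1;\alpha^1)+J(\alpha^2;\alpha^2),
\]
and such that the deviations move the controls by at least a fixed fraction of $\|\alpha^1-\alpha^2\|$. Theorem \ref{main} states that \eqref{master} has a global Lipschitz solution if and only if the game is exchange monotone.

Lasry--Lions monotonicity corresponds to exchanging the two controls completely. The displacement conditions of \cite{LLMW} and \cite{JM} correspond to exchanging a small fraction of their difference. A single argument gives the $\W$-Lipschitz estimate in every case, with no mollification. The necessity proof takes best responses as deviations, so the practical content of the criterion lies in finding explicit ones.

\subsubsection{Hidden Lasry--Lions monotonicity}
We find two further ways of satisfying the criterion. In the first, each agent copies the other control as seen in a frame that moves with the mean of the population. This gives a family of monotonicity conditions indexed by a matrix $\Theta$ (Theorem \ref{frame}). The change of frame turns a classical MFG into a game of controls, which is why the MFGC setting is the natural one.

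In the second, the Lasry--Lions inequality holds only after integration in time. For $\sigma>0$ this covers the non-separable Hamiltonians $-\frac12|p+\nabla\phi*\mu(x)|^2+F(x,\mu)$, where $\phi$ is smooth and positive definite and $F,G$ are Lasry--Lions monotone with bounded Lipschitz gradients (Theorem \ref{nonsep}). No convexity in $x$ or smallness is needed.

\subsubsection{Classification of benchmarks}
Let $\sigma>0$, $d\ge2$, and let $S$ be $\W$-Lipschitz. Theorem \ref{class} shows that \eqref{bench} is globally well-posed for all $f,g$ with bounded Lipschitz gradients and all $\sigma_0\ge0$ exactly when
\[
S(\mu)=\Theta\int x\,\mu(\mathrm dx)+s_0,\qquad |\Theta z|^2\le z\cdot\Theta z\quad\text{for all }z .
\]
Thus comparison with $\theta$ times the mean, $0\le\theta\le1$, never creates multiple equilibria, however large or non-convex the potentials are. Every benchmark outside the displayed family creates them for some smooth compactly supported potentials when $\sigma_0=0$. To our knowledge neither direction was known. The closest result we know is \cite{GM2}, which treats deterministic games whose interaction is through a statistic of the terminal law.

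\subsubsection{Borrowed ideas}
Continuing a decoupling field by an a priori Lipschitz bound is the method of \cite{Delarue}, as used in \cite{MZ,LLMW}. Looking for monotonicity after a transformation is the idea of \cite{BM}; our transformations depend on the measure. The regret used below is a gap function in the sense of \cite{NI}, and the relation between quadratic growth and error bounds is familiar in optimization \cite{DL}. The telescoping in Lemma \ref{growth} is that of the performance difference lemma \cite{KL}. The word ``exchange'' is taken from the similar axiom of discrete convex analysis \cite{Murota}.

\subsection*{Organization}
Section 2 contains the setting and the short-time theory. Section 3 treats a single agent. Section 4 proves the criterion. Section 5 compares it with known conditions and gives the new ones. Section 6 classifies benchmarks.

\section{Preliminaries}
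\subsection{The probability spaces and the game}
We use the product space $(\Omega,\mathbb F,\mathbb P)=(\Omega_0\times\Omega_1,\mathbb F^0\otimes\mathbb F^1,\mathbb P_0\otimes\mathbb P_1)$. The filtration $\mathbb F^0$ is generated by a $d$-dimensional Brownian motion $B^0$. The filtration $\mathbb F^1$ is generated by a $d$-dimensional Brownian motion $B$ and an independent atomless $\sigma$-field $\F_0^1$. We write $\E_1$ for integration over $\Omega_1$, and $\Law^0(X)$ for the law of $X(\omega_0,\cdot)$. Thus $\W(\Law^0(X),\Law^0(X'))\le\E_1|X-X'|$. Continuity in a measure always refers to $\W$, and $M_2(\mu)^2:=\int|x|^2\dd\mu$.

Let $\mathcal A_t$ be the space of $\mathbb F$-progressive $\R^d$-valued processes with $\|\beta\|^2:=\E\int_t^T|\beta_s|^2\dd s<\infty$. The state driven by $\beta$ from $\eta\in\mathbb L^2(\F_t)$ is
\[
X_s=\eta+\int_t^s\beta_r\dd r+N_s^t,\qquad N_s^t:=\sigma(B_s-B_t)+\sigma_0(B_s^0-B_t^0).
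\]
An \emph{environment} $\env=(\rho,\mu_T)$ on $[t_0,T]$ consists of an $\mathbb F^0$-progressive flow $\rho$ in $\Pp(\R^{2d})$ and an $\F_T^0$-measurable $\mu_T\in\Pp(\R^d)$, with $\E[M_2(\mu_T)^2+\int M_2(\rho_s)^2\dd s]<\infty$. The cost in this environment is
\[
J_t(\eta,\beta;\env):=\E\Big[G(X_T,\mu_T)+\int_t^TL(s,X_s,\beta_s,\rho_s)\dd s\Big].
\]
Fix $t_0$ and $\xi\in\mathbb L^2(\F_0^1)$. A control $\alpha\in\mathcal A_{t_0}$, with state $X$ started from $\xi$, generates the environment $\env^\alpha$ given by $\rho_t=\Law^0(X_t,\alpha_t)$ and $\mu_T=\Law^0(X_T)$. We set
\[
J(\beta;\alpha):=J_{t_0}(\xi,\beta;\env^\alpha),\qquad
\Reg(\alpha):=J(\alpha;\alpha)-\inf_{\beta\in\mathcal A_{t_0}}J(\beta;\alpha).
\]
We call $\Reg(\alpha)$ the \emph{regret} of $\alpha$. An \emph{equilibrium} is a control with zero regret.

\subsection{Main assumptions}
\begin{assumption}\label{A1}
The functions $L(t,x,a,\rho)$ and $G(x,\mu)$ are continuous, and grow at most quadratically in $x$, $a$ and $M_2$ of the measure. The gradients $\partial_xL,\partial_aL,\partial_xG$ are continuous, and $K$-Lipschitz in $x$, $a$ and the measure. The function $L$ is $c_0$-strongly convex in $a$, with $c_0>0$.
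\end{assumption}

Put $H(t,x,p,\rho):=\min_a\{p\cdot a+L(t,x,a,\rho)\}$. The minimizer is $a=\partial_pH$. It is characterized by $\partial_aL(t,x,a,\rho)=-p$, and $\partial_xH=\partial_xL$ at this point. Both $\partial_pH$ and $\partial_xH$ are Lipschitz in $(x,p,\rho)$.

\begin{assumption}\label{A2}
For each $t$ and $\nu=\Law(X,Y)\in\Pp(\R^{2d})$, the equation $\rho=\Law(X,\partial_pH(t,X,Y,\rho))$ has a unique solution $\Phi(t,\nu)\in\Pp(\R^{2d})$. The map $\Phi$ is continuous, and Lipschitz in $\nu$ uniformly in $t$.
\end{assumption}

This is the standing hypothesis of \cite{LLMW}; see Proposition 2.13 there for a sufficient condition. It is automatic when $L$ depends on $\rho$ only through its first marginal.

\begin{assumption}\label{A3}
One of the following holds.
\begin{itemize}
\item[(N)] $\sigma>0$, and $|\partial_xG|$, $|\partial_xL|$ and $|\partial_aL(t,x,a,\rho)-\partial_aL(t,x',a,\rho)|$ are bounded by $K$.
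\item[(C)] For some $\lambda\in C^1([0,T])$, the function $G+\frac12\lambda(T)|x|^2$ is convex in $x$, and the function $L-\lambda(t)x\cdot a-\frac12\lambda'(t)|x|^2$ is convex in $(x,a)$.
\end{itemize}
\end{assumption}

Constants $C$ may depend on the data and on $T$. They never depend on the initial condition, the controls or the environment.

\subsection{Lipschitz solutions and the short-time theory}
We use the notion of solution introduced in \cite{BLL} and adapted to MFGC in \cite{LLMW}. Its unknown is $U=\partial_xV$.

\begin{definition}\label{sol}
Let $U:[0,T]\times\R^d\times\Pp(\R^d)\to\R^d$ be continuous, and Lipschitz in $(x,\mu)$ uniformly in $t$. Given $(t_0,x,\mu)$ and $\xi\in\mathbb L^2(\F_0^1)$ with law $\mu$, let $X^\xi$ and $X^x$ solve
\[
\mathrm dX_t=\partial_pH\big(t,X_t,U(t,X_t,\mu_t),\rho_t\big)\dd t+\mathrm dN_t^{t_0}
\]
from $\xi$ and $x$, where $\mu_t=\Law^0(X_t^\xi)$ and $\rho_t=\Phi(t,(id,U(t,\cdot,\mu_t))\#\mu_t)$. We call $U$ a Lipschitz solution of \eqref{master} if, for all $(t_0,x,\mu)$,
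\[
U(t_0,x,\mu)=\E\Big[\partial_xG(X_T^x,\mu_T)+\int_{t_0}^T\partial_xH\big(t,X_t^x,U(t,X_t^x,\mu_t),\rho_t\big)\dd t\Big].
\]
\end{definition}

By the Markov property, $Y_t=U(t,X_t,\mu_t)$ then solves the backward equation of the Pontryagin forward-backward system (FBSDE), also for $\F_{t_0}$-measurable initial conditions. The same definition applies on a subinterval with another terminal value, and solutions on adjacent intervals can be glued.

We shall see that $U$ is automatically a gradient. For autonomous $L$, \cite[Proposition 5.3]{LLMW} then identifies it with the vectorial weak solution of that paper. We do not use this identification.

\begin{lemma}\label{local}
Let Assumptions \ref{A1} and \ref{A2} hold. For every $\Lambda$ there are $h,C>0$ with the following property. Let $0\le t_1-t_0\le h$, and let $U_1(x,\mu)$ be $\Lambda$-Lipschitz. For square-integrable inputs $\xi,\gamma,e,e'$, with $\xi$ measurable for $\F_{t_0}$, $\gamma$ measurable for $\F_{t_1}$ and $e,e'$ progressive, the system
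\begin{equation}\label{pert}
\begin{aligned}
X_t&=\xi+\int_{t_0}^t\big[\partial_pH(s,X_s,Y_s,\rho_s)+e_s\big]\dd s+N_t^{t_0},\qquad \rho_s=\Phi\big(s,\Law^0(X_s,Y_s)\big),\\
Y_t&=\E\Big[U_1\big(X_{t_1},\Law^0(X_{t_1})\big)+\gamma+\int_t^{t_1}\big[\partial_xH(s,X_s,Y_s,\rho_s)+e'_s\big]\dd s\,\Big|\,\F_t\Big]
\end{aligned}
\end{equation}
has a unique square-integrable solution. For $q=1,2$, the difference of two solutions satisfies
\begin{equation}\label{stab}
\sup_t\|(\Delta X_t,\Delta Y_t)\|_{\mathbb L^q}\le C\Big(\|\Delta\xi\|_{\mathbb L^q}+\|\Delta\gamma\|_{\mathbb L^q}+\int_{t_0}^{t_1}\|(\Delta e_s,\Delta e'_s)\|_{\mathbb L^q}\dd s\Big).
\end{equation}
There is a unique Lipschitz solution $U$ on $[t_0,t_1]$ with terminal value $U_1$. If $\gamma,e,e'$ vanish, then $Y_t=U(t,X_t,\Law^0(X_t))$.
\end{lemma}

\begin{proof}
This is the standard short-time theory; see \cite[Vol.~II, Theorem 5.4]{CD} and \cite[Proposition 3.1]{LLMW}. We recall why it holds for $q=1$ as well. Let $\mathfrak x,\mathfrak y$ be the suprema of the norms of $\Delta X,\Delta Y$, and let $D$ be the bracket in \eqref{stab}. The noise cancels in $\Delta X$, and conditional expectation contracts $\mathbb L^q$. Hence
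\begin{equation}\label{two}
\mathfrak x\le D+Ch(\mathfrak x+\mathfrak y),\qquad \mathfrak y\le D+2\Lambda\mathfrak x+Ch(\mathfrak x+\mathfrak y).
\end{equation}
For small $h$ this gives \eqref{stab}. The case $q=1$, followed by the same estimate for an agent started at $x$, shows that the decoupling field is $\W$-Lipschitz.
\end{proof}

\section{The FBSDE of a single agent}
Assumptions \ref{A1} and \ref{A3} are in force in this section. For a fixed environment, consider the system on $[t,T]$
\begin{equation}\label{pont}
\begin{aligned}
X_s&=\eta+\int_t^s\beta_r\dd r+N_s^t,\qquad \beta_r=\partial_pH(r,X_r,Y_r,\rho_r),\\
Y_s&=\E\Big[\partial_xG(X_T,\mu_T)+\int_s^T\partial_xL(r,X_r,\beta_r,\rho_r)\dd r\,\Big|\,\F_s\Big].
\end{aligned}
\end{equation}
Let $(X,Y,\beta)$ solve it, and let $X'$ be the state driven by any $\beta'$ from $\eta'$. Write $\Delta X=X'-X$ and $\Delta\beta=\beta'-\beta$. Let $D_G$ and $D_L$ be the remainders in the first-order expansions of $G(X'_T,\mu_T)$ at $X_T$, and of $L(s,X'_s,\beta'_s,\rho_s)$ at $(X_s,\beta_s)$. Since $Y=-\partial_aL$, the product rule for $Y\cdot\Delta X$ gives
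\begin{equation}\label{breg}
J_t(\eta',\beta';\env)-J_t(\eta,\beta;\env)=\E\Big[Y_t\cdot(\eta'-\eta)+D_G+\int_t^TD_L\dd s\Big].
\end{equation}
This identity also holds conditionally on $\F_t$. By Assumption \ref{A1},
\begin{equation}\label{rem}
|D_G|\le C|\Delta X_T|^2,\qquad \frac{c_0}4|\Delta\beta|^2-C|\Delta X|^2\le D_L\le C\big(|\Delta\beta|^2+|\Delta X|^2\big).
\end{equation}

\begin{proposition}\label{field}
There is a constant $\Lambda_0$ such that, in every environment, \eqref{pont} has a unique solution for all $(t,\eta)$. Moreover $Y_s=u(s,X_s)$, where $u$ is an $\mathbb F^0$-progressive field that is $\Lambda_0$-Lipschitz in $x$.
\end{proposition}

\begin{proof}
The short-time theory for random coefficients constructs $u$ backward from $T$, by steps whose length depends only on the data and on the Lipschitz constant of the current terminal field \cite[Sections 8.2--8.3]{Zhang}. It therefore suffices to bound the Lipschitz constant of $u(t,\cdot)$, assuming that a Lipschitz field exists on $[t,T]$.

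\emph{Case (N).} Here $|u|\le K(1+T)$. Put $a(s,x)=\partial_pH(s,x,u(s,x),\rho_s)$. The relation $\partial_aL=-u$ and strong convexity give
\[
c_0|a(s,x)-a(s,x')|\le|u(s,x)-u(s,x')|+K\le C.
\]
Fix $\omega_0$ and set $z_s=\sigma_0(B_s^0-B_t^0)+\int_t^sa(r,0)\dd r$. The process $Z=X-z$ has noise $\sigma B$ and drift $b(s,y)=a(s,y+z_s)-a(s,0)$, with $|b|\le C$. Define
\[
w(s,y)=\E_1\Big[\varphi(Z_T)+\int_s^T\psi(r,Z_r)\dd r\,\Big|\,Z_s=y\Big],
\]
where $\varphi(y)=\partial_xG(y+z_T,\mu_T)$ and $\psi(r,y)=\partial_xL(r,y+z_r,a(r,y+z_r),\rho_r)$. Then $w$ is Lipschitz in $y$, and Duhamel's formula reads
\[
w(s)=P_{T-s}\varphi+\int_s^TP_{r-s}(b\cdot\nabla w+\psi)(r)\dd r,
\]
where $P$ is the semigroup of $\sigma B$. Since $\varphi$ is $K$-Lipschitz and $|\psi|\le K$,
\[
\|\nabla w(s)\|_\infty\le K+C\int_s^T(r-s)^{-1/2}\big(1+\|\nabla w(r)\|_\infty\big)\dd r .
\]
The singular Gronwall lemma bounds $\|\nabla w\|_\infty$ by a deterministic constant. Finally, $u(t,x)=\E[w(t,x)\,|\,\F_t^0]$.

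\emph{Case (C).} We argue as in \cite[Propositions 3.3 and 3.4]{LLMW}. Let $v(x)$ be the conditional cost of the solution started at $x$. For any control started at $x'$, convexity gives
\[
D_G\ge-\tfrac12\lambda(T)|\Delta X_T|^2,\qquad D_L\ge\frac{\mathrm d}{\mathrm ds}\Big(\tfrac12\lambda(s)|\Delta X_s|^2\Big).
\]
By \eqref{breg}, its conditional cost is at least $v(x)+u(t,x)\cdot(x'-x)-\frac12\lambda(t)|x'-x|^2$. Taking $x'=x$ shows that $v$ is the optimal cost. Using from $x'$ the control that is optimal from $x$ gives a quadratic upper bound. Hence
\[
|v(x')-v(x)-u(t,x)\cdot(x'-x)|\le C|x'-x|^2
\]
for all $x,x'$. This bounds the Lipschitz constant of $u(t,\cdot)$.
\end{proof}

We call $a(s,x)=\partial_pH(s,x,u(s,x),\rho_s)$ the \emph{feedback} of the environment. It is $C$-Lipschitz in $x$. The next lemma shows that the cost grows quadratically away from the feedback control, although it need not be convex.

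\begin{lemma}\label{growth}
Let $\beta^*$ be the control generated by the feedback of $\env$ from $(t_0,\xi)$. For every $\beta\in\mathcal A_{t_0}$,
\[
C^{-1}\|\beta-\beta^*\|^2\le J_{t_0}(\xi,\beta;\env)-J_{t_0}(\xi,\beta^*;\env)\le C\|\beta-\beta^*\|^2 .
\]
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{breg} and \eqref{rem}. For the lower bound, take the uniform partition $t_0<\dots<t_n=T$, of mesh $h\le T/n$. Let $\beta^k$ equal $\beta$ up to $t_k$ and follow the feedback afterwards. Thus $\beta^0=\beta^*$ and $\beta^n=\beta$. Put
\[
I_k=\E\int_{t_k}^{t_{k+1}}|\beta_s-\beta_s^k|^2\dd s .
\]
The states of $\beta^{k+1}$ and $\beta^k$ agree at $t_k$, so their difference satisfies $\E|\Delta X_s|^2\le hI_k$ on $[t_k,t_{k+1}]$. After $t_{k+1}$ both follow the same Lipschitz feedback, so $\E[|\Delta X_s|^2+|\Delta\beta_s|^2]\le ChI_k$.

The control $\beta^k$ solves \eqref{pont} on $[t_k,T]$. Therefore \eqref{breg} and \eqref{rem} give
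\[
J_{t_0}(\xi,\beta^{k+1};\env)-J_{t_0}(\xi,\beta^k;\env)\ge\Big(\frac{c_0}4-Ch\Big)I_k,\qquad\|\beta^{k+1}-\beta^k\|^2\le CI_k .
\]
Fix $n$ with $CT/n\le c_0/8$ and sum over $k$. Since $\|\beta-\beta^*\|^2\le Cn\sum_kI_k$, the claim follows.
\end{proof}

\begin{lemma}\label{envstab}
The fields of two environments satisfy
\[
\sup_x|u(t,x)-u'(t,x)|\le C\,\E\Big[\W(\mu_T,\mu_T')+\int_t^T\W(\rho_s,\rho_s')\dd s\,\Big|\,\F_t^0\Big].
\]
\end{lemma}

\begin{proof}
Call the left side $\theta_t$, so that $\theta_T\le K\W(\mu_T,\mu'_T)$. On a short interval $[t,t']$, compare the two solutions of \eqref{pont} started at $x$. Their terminal fields $u(t',\cdot)$ and $u'(t',\cdot)$ are $\Lambda_0$-Lipschitz. The computation \eqref{two} with $q=1$, restricted to an arbitrary event of $\F_t^0$, gives
\[
\theta_t\le C\,\E\Big[\theta_{t'}+\int_t^{t'}\W(\rho_s,\rho_s')\dd s\,\Big|\,\F_t^0\Big]
\]
whenever $t'-t$ is below a fixed length. Iterate a bounded number of times.
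\end{proof}

\section{Exchange monotonicity}
\begin{definition}
The game is exchange monotone if there is $\kappa>0$ with the following property. For all $t_0\in[0,T)$, $\xi\in\mathbb L^2(\F_0^1)$ and $\alpha^1,\alpha^2\in\mathcal A_{t_0}$, there are $\hat\alpha^1,\hat\alpha^2\in\mathcal A_{t_0}$ such that
\begin{gather}
J(\hat\alpha^1;\alpha^1)+J(\hat\alpha^2;\alpha^2)\le J(\alpha^1;\alpha^1)+J(\alpha^2;\alpha^2),\label{ex}\\
\|\hat\alpha^1-\alpha^1\|+\|\hat\alpha^2-\alpha^2\|\ge\kappa\|\alpha^1-\alpha^2\|.\label{size}
\end{gather}
\end{definition}

\begin{theorem}\label{main}
Under Assumptions \ref{A1}--\ref{A3}, the following are equivalent.
\begin{itemize}
\item[(a)] The master equation \eqref{master} has a Lipschitz solution on $[0,T]$.
\item[(b)] The game is exchange monotone.
\item[(c)] There is $C$ such that, for all $t_0$, $\xi\in\mathbb L^2(\F_0^1)$ and $\alpha^1,\alpha^2\in\mathcal A_{t_0}$,
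\begin{equation}\label{coer}
\|\alpha^1-\alpha^2\|^2\le C\big(\Reg(\alpha^1)+\Reg(\alpha^2)\big).
\end{equation}
\end{itemize}
In this case the Lipschitz solution $U$ is unique, and there is exactly one equilibrium from each $(t_0,\xi)$. Moreover $U=\partial_xV$, where $V(t_0,x,\mu)$ is the optimal cost from $x$ in the equilibrium environment.
\end{theorem}

\begin{proof}
Let $\Gamma\alpha$ be the control generated from $\xi$ by the feedback of $\env^\alpha$. By Lemma \ref{growth} it is the unique best response to $\alpha$, and
\begin{equation}\label{reg}
C^{-1}\|\alpha-\Gamma\alpha\|^2\le\Reg(\alpha)\le C\|\alpha-\Gamma\alpha\|^2 .
\end{equation}

\textbf{Step 1: (b) and (c) are equivalent.} Subtract the two optimal costs from both sides of \eqref{ex}. Lemma \ref{growth} gives $\|\hat\alpha^i-\Gamma\alpha^i\|^2\le C(\Reg(\alpha^1)+\Reg(\alpha^2))$. With \eqref{reg}, we see that \eqref{ex} alone implies
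\begin{equation}\label{dev}
\|\hat\alpha^i-\alpha^i\|^2\le C\big(\Reg(\alpha^1)+\Reg(\alpha^2)\big),\qquad i=1,2 .
\end{equation}
Together with \eqref{size}, this yields \eqref{coer}. Conversely, the choice $\hat\alpha^i=\Gamma\alpha^i$ satisfies \eqref{ex}, and \eqref{size} follows from \eqref{coer} and \eqref{reg}.

\textbf{Step 2: (c) implies (a).} Suppose that a Lipschitz solution $U$ exists on $[t_0,T]$. We bound the Lipschitz constant of $U(t_0,\cdot,\cdot)$ independently of $t_0$. Lemma \ref{local} then extends $U$ to $[0,T]$ by steps of fixed length.

Take $\mu^1,\mu^2\in\Pp(\R^d)$, and $\xi^1,\xi^2\in\mathbb L^2(\F_0^1)$ with these laws and with $\E|\xi^1-\xi^2|=\W(\mu^1,\mu^2)=:w$. Let $(X^i,\alpha^i)$ be the state and control generated by $U$ from $\xi^i$. Let $\env^i,u^i,a^i$ be the associated environment, field and feedback. By uniqueness in Proposition \ref{field}, $u^i(t_0,\cdot)=U(t_0,\cdot,\mu^i)$, and $\alpha^i$ is an equilibrium from $\xi^i$. In particular $U(t_0,\cdot,\mu^i)$ is $\Lambda_0$-Lipschitz.

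Now let $(\tilde X,\tilde\alpha)$ be generated by the feedback $a^2$ from the \emph{other} initial condition $\xi^1$. Let $\tilde\env=(\tilde\rho,\tilde\mu_T)$ be its environment, with feedback $\tilde a$. Since $a^2$ is Lipschitz and the noise is additive,
\[
|\tilde X_t-X_t^2|+|\tilde\alpha_t-\alpha_t^2|\le C|\xi^1-\xi^2| .
\]
Integrating over $\Omega_1$, we obtain almost surely
\begin{equation}\label{close}
\W(\tilde\rho_t,\rho_t^2)+\W(\tilde\mu_T,\mu_T^2)\le Cw .
\end{equation}
Lemma \ref{envstab} then gives $\sup_x|\tilde a(t,x)-a^2(t,x)|\le Cw$.

The controls $\Gamma\tilde\alpha$ and $\tilde\alpha$ are generated from $\xi^1$ by $\tilde a$ and $a^2$, respectively. By Gronwall's lemma $\|\Gamma\tilde\alpha-\tilde\alpha\|\le Cw$, and so $\Reg(\tilde\alpha)\le Cw^2$. Both $\alpha^1$ and $\tilde\alpha$ start from $\xi^1$, and $\Reg(\alpha^1)=0$. Hence \eqref{coer} gives $\|\alpha^1-\tilde\alpha\|\le Cw$. With \eqref{close},
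\[
\E\Big[\W(\mu_T^1,\mu_T^2)+\int_{t_0}^T\W(\rho_t^1,\rho_t^2)\dd t\Big]\le Cw .
\]
Apply Lemma \ref{envstab} at $t_0$ and take expectations. We obtain the required bound
\[
\sup_x|U(t_0,x,\mu^1)-U(t_0,x,\mu^2)|\le C\,\W(\mu^1,\mu^2).
\]

\textbf{Step 3: (a) implies (c).} Let $(X^*,Y^*,\alpha^*)$ be generated by $U$ from $(t_0,\xi)$. It suffices to prove $\|\alpha-\alpha^*\|^2\le C\Reg(\alpha)$ for every $\alpha$.

Let $X$ and $(\rho,\mu_T)$ be the state and environment of $\alpha$. Let $(\bar X,\bar Y,\Gamma\alpha)$ solve \eqref{pont} in this environment, and put $r=\|\alpha-\Gamma\alpha\|$. Define $Y_t=-\partial_aL(t,X_t,\alpha_t,\rho_t)$. Then $\alpha_t=\partial_pH(t,X_t,Y_t,\rho_t)$, so uniqueness of the fixed point gives $\rho_t=\Phi(t,\Law^0(X_t,Y_t))$. Moreover
\[
|Y-\bar Y|\le K\big(|X-\bar X|+|\alpha-\Gamma\alpha|\big).
\]
With $\bar\rho_t=\Phi(t,\Law^0(\bar X_t,\bar Y_t))$ and $\bar\mu_t=\Law^0(\bar X_t)$, it follows that
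\[
\E\Big[\W(\mu_T,\bar\mu_T)^2+\int_{t_0}^T\W(\rho_t,\bar\rho_t)^2\dd t\Big]\le Cr^2 .
\]

Take a partition $t_0<\dots<t_n=T$, with $n$ bounded, whose mesh is allowed by Lemma \ref{local} for the Lipschitz constant of $U$. Put $\gamma_k=\bar Y_{t_k}-U(t_k,\bar X_{t_k},\bar\mu_{t_k})$. On $[t_k,t_{k+1}]$, the pair $(\bar X,\bar Y)$ solves \eqref{pert} with $U_1=U(t_{k+1},\cdot,\cdot)$ and $\gamma=\gamma_{k+1}$. The errors $e,e'$ come from replacing $\rho$ by $\bar\rho$, so $\|e\|+\|e'\|\le Cr$. Also $\|\gamma_n\|_{\mathbb L^2}\le Cr$.

Compare $(\bar X,\bar Y)$ with the unperturbed solution started at $\bar X_{t_k}$. By \eqref{stab},
\[
\|\gamma_k\|_{\mathbb L^2}\le C\big(\|\gamma_{k+1}\|_{\mathbb L^2}+r\big).
\]
Thus $\|\gamma_k\|_{\mathbb L^2}\le Cr$ for all $k$. A forward induction with \eqref{stab} now gives $\sup_t\|(\bar X_t-X_t^*,\bar Y_t-Y_t^*)\|_{\mathbb L^2}\le Cr$. Hence $\|\Gamma\alpha-\alpha^*\|\le Cr$, and \eqref{reg} concludes the step.

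\textbf{Step 4: the remaining claims.} Uniqueness of $U$ follows from Lemma \ref{local} by backward induction. Step 2 shows that $U$ generates an equilibrium, which is unique by \eqref{coer}. Finally, apply \eqref{breg} to the feedback trajectories started at $x$ and $x'$. It gives $V(t_0,x',\mu)-V(t_0,x,\mu)=U(t_0,x,\mu)\cdot(x'-x)+O(|x'-x|^2)$.
\end{proof}

\begin{remark}\label{bounded}
Step 2 uses \eqref{coer} only for controls generated by feedbacks of environments, and Step 1 treats each pair of controls separately. So if all feedbacks are bounded by $R$, then (a) follows once \eqref{ex}--\eqref{size} hold for all $\alpha^1,\alpha^2$ bounded by $R$.
\end{remark}

\section{Comparison with other monotonicity conditions}
In this section $\Delta$ denotes the quantity with index $1$ minus the quantity with index $2$. For example, $\Delta\partial_xG=\partial_xG(X^1,\Law(X^1))-\partial_xG(X^2,\Law(X^2))$. Conditions on random variables are applied on $\Omega_1$, for each fixed $\omega_0$.

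\subsection{The Lasry--Lions and displacement conditions}
A function $F(z,\nu)$ is \emph{Lasry--Lions monotone} if
\[
\int\big[F(z,\nu^1)-F(z,\nu^2)\big](\nu^1-\nu^2)(\mathrm dz)\ge0\qquad\text{for all }\nu^1,\nu^2 .
\]
For a Lagrangian we take $z=(x,a)$.

\begin{proposition}
Under Assumption \ref{A1}, if $L(t,\cdot)$ and $G$ are Lasry--Lions monotone, then the game is exchange monotone.
\end{proposition}

\begin{proof}
Take $\hat\alpha^1=\alpha^2$ and $\hat\alpha^2=\alpha^1$.
\end{proof}

\begin{proposition}\label{disp}
Let Assumption \ref{A1} hold. Suppose that there is $c>0$ with $\E[\Delta\partial_aL\cdot\Delta\alpha]\ge c\,\E|\Delta\alpha|^2$ whenever $X^1=X^2$. Suppose also that, for some $\lambda\in C^1([0,T])$ and all square-integrable $(X^i,\alpha^i)$,
\begin{equation}\label{lam}
\begin{aligned}
\E[\Delta\partial_xG\cdot\Delta X]&\ge-\lambda(T)\E|\Delta X|^2,\\
\E[\Delta\partial_xL\cdot\Delta X+\Delta\partial_aL\cdot\Delta\alpha]&\ge2\lambda(t)\E[\Delta X\cdot\Delta\alpha]+\lambda'(t)\E|\Delta X|^2 .
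\end{aligned}
\end{equation}
Then Assumption \ref{A3}(C) holds and the game is exchange monotone.
\end{proposition}

\begin{proof}
Let the two pairs equal $(x,a)$ and $(x',a')$ on an event of probability $\varepsilon$. Let them coincide off this event, with conditional law $\rho$. Dividing \eqref{lam} by $\varepsilon$ and letting $\varepsilon\to0$ gives (C).

Now take two controls from the same initial condition, and put
\[
Q=\E\Big[\Delta\partial_xG\cdot\Delta X_T+\int_{t_0}^T\big(\Delta\partial_xL\cdot\Delta X+\Delta\partial_aL\cdot\Delta\alpha\big)\dd t\Big].
\]
Let $m(t)\ge0$ be the expected difference between the two sides of the second inequality in \eqref{lam}. Its right side is the derivative of $\lambda(t)\E|\Delta X_t|^2$, and $\Delta X_{t_0}=0$. Hence $Q\ge\int_{t_0}^Tm\dd t$.

The Lipschitz bounds and the monotonicity in the control also give $m(t)\ge\frac c2\E|\Delta\alpha_t|^2-C\E|\Delta X_t|^2$. Thus $A(t)=\E\int_{t_0}^t|\Delta\alpha|^2\dd s$ satisfies $\frac c2A(t)\le Q+C\int_{t_0}^tA\dd s$. By Gronwall's lemma, $\|\Delta\alpha\|^2\le CQ$.

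Take $\hat\alpha^1=\alpha^1-\varepsilon\Delta\alpha$ and $\hat\alpha^2=\alpha^2+\varepsilon\Delta\alpha$. The left side of \eqref{ex} minus its right side is at most $-\varepsilon Q+C\varepsilon^2\|\Delta\alpha\|^2$. This is nonpositive for a fixed small $\varepsilon>0$.
\end{proof}

\begin{remark}
The displacement $\lambda$-monotonicity of \cite{LLMW} is \eqref{lam} with constant $\lambda$, and Assumption 2.6 there provides $c$. The condition of \cite{JM}, as stated in \cite[Remark 3.11]{LLMW}, bounds the two left sides of \eqref{lam} below by $-\lambda_0\E|\Delta X|^2$ and $c_\alpha\E|\Delta\alpha|^2-c_x\E|\Delta X|^2$. Here $\lambda_0,c_x\ge0$ and $c_\alpha>\lambda_0T+\frac12c_xT^2$. Put
\[
y(t)=1-c_\alpha^{-1}\big(\lambda_0(T-t)+\tfrac12c_x(T-t)^2\big)\in(0,1],\qquad\lambda=c_\alpha y'/y .
\]
Then $\lambda(T)=\lambda_0$ and $\lambda'+\lambda^2/c_\alpha=-c_x/y\le-c_x$, which gives \eqref{lam}. Both conditions are therefore cases of Proposition \ref{disp}.
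\end{remark}

\subsection{Lasry--Lions monotonicity in a moving frame}
Let $\Theta$ be a $d\times d$ matrix, and write $\Pi X=X-\Theta\E_1[X]$. For $X,\alpha$ defined on $\Omega_1$, consider data of the form
\begin{equation}\label{framedata}
\begin{aligned}
L(t,x,a,\Law(X,\alpha))&=\tfrac12|a|^2+L^\circ\big(t,\,x-\Theta\E_1[X],\,a-\Theta\E_1[\alpha],\,\Law(\Pi X,\Pi\alpha)\big),\\
G(x,\Law(X))&=G^\circ\big(x-\Theta\E_1[X],\,\Law(\Pi X)\big).
\end{aligned}
\end{equation}

\begin{theorem}\label{frame}
Let the data \eqref{framedata} satisfy Assumptions \ref{A1}--\ref{A3}. Suppose that $L^\circ(t,\cdot)$ and $G^\circ$ are Lasry--Lions monotone, and that their gradients in state and control are uniformly Lipschitz in state, control and measure. If
\begin{equation}\label{firm}
|\Theta z|^2\le z\cdot\Theta z\qquad\text{for all }z\in\R^d,
\end{equation}
then \eqref{master} has a unique Lipschitz solution on $[0,T]$.
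\end{theorem}

\begin{proof}
Put $z_t=\E_1[\Delta\alpha_t]$, and take
\[
\hat\alpha^1=\alpha^2+\Theta z,\qquad\hat\alpha^2=\alpha^1-\Theta z .
\]
The state of $\hat\alpha^1$ is $\hat X^1=X^2+\Theta\E_1[\Delta X]$. Hence
\[
\hat X^1-\Theta\E_1[X^1]=\Pi X^2,\qquad\hat\alpha^1-\Theta\E_1[\alpha^1]=\Pi\alpha^2,
\]
and symmetrically for $\hat\alpha^2$. So the terms $L^\circ$ and $G^\circ$ contribute their Lasry--Lions expressions to the right side of \eqref{ex} minus its left side, and these are nonnegative. The kinetic terms contribute
\[
\tfrac12\E_1\big[|\alpha^1|^2+|\alpha^2|^2-|\alpha^2+\Theta z|^2-|\alpha^1-\Theta z|^2\big]=z\cdot\Theta z-|\Theta z|^2\ge0 .
\]
Thus \eqref{ex} holds. Since $\hat\alpha^1-\alpha^1=-\Pi\Delta\alpha$, the estimate \eqref{dev} gives
\begin{equation}\label{Pi}
\|\Pi\Delta\alpha\|^2\le C\big(\Reg(\alpha^1)+\Reg(\alpha^2)\big).
\end{equation}

The matrix $I-\Theta$ may be singular, so one more estimate is needed. The gradient of $\beta\mapsto J(\beta;\alpha)$ in $\mathcal A_{t_0}$ at $\beta=\alpha$ is $\alpha+\mathcal N(\alpha)$, where
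\[
\mathcal N(\alpha)_t=\partial_aL^\circ+\E\Big[\partial_xG^\circ+\int_t^T\partial_xL^\circ\dd s\,\Big|\,\F_t\Big].
\]
All these terms are evaluated at $(\Pi X,\Pi\alpha)$ and its conditional law. Since $\Pi\Delta X_t=\int_{t_0}^t\Pi\Delta\alpha_s\dd s$, we have $\|\mathcal N(\alpha^1)-\mathcal N(\alpha^2)\|\le C\|\Pi\Delta\alpha\|$.

The gradient of $J(\cdot;\alpha)$ is $C$-Lipschitz. One step of gradient descent therefore shows that $\|\alpha+\mathcal N(\alpha)\|^2\le C\Reg(\alpha)$. Consequently
\[
\|\Delta\alpha\|\le C\Reg(\alpha^1)^{1/2}+C\Reg(\alpha^2)^{1/2}+C\|\Pi\Delta\alpha\| .
\]
With \eqref{Pi} this gives \eqref{coer}, and Theorem \ref{main} applies.
\end{proof}

When $I-\Theta$ is invertible, the proof can be read as a change of variables. In terms of the relative velocity $b$ and its mean $\bar b$, the kinetic cost is $\frac12|b+\Theta(I-\Theta)^{-1}\bar b|^2$. This is an interaction through controls, and \eqref{firm} says that it is Lasry--Lions monotone.

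\begin{remark}\label{notold}
Take \eqref{bench} with $d=1$, $\sigma>0$, $S(\mu)=\theta\int x\dd\mu$, $0<\theta\le1$, and $f=g=-\cos$. Theorem \ref{frame} applies for every $T$. However, the Lasry--Lions expression of $G$ at $(\delta_0,\delta_z)$ is $-\theta z^2+O(z^4)$, which is negative for small $z\ne0$. Also, \eqref{lam} would imply (C), and hence $\lambda'\le-1-\lambda^2$. This is impossible for $T\ge\pi$.
\end{remark}

\subsection{A family of non-separable Hamiltonians}
The Lagrangian $\frac12|a|^2+a\cdot\nabla\phi*\mu(x)+F(x,\mu)$ charges an agent for moving up the gradient of the smoothed density. Its Hamiltonian is
\begin{equation}\label{H}
H(x,p,\mu)=-\tfrac12|p+\nabla\phi*\mu(x)|^2+F(x,\mu).
\end{equation}

\begin{theorem}\label{nonsep}
Let $\sigma>0$ and $\sigma_0\ge0$, and let $\phi\in C_b^3(\R^d)$ be even. Let $F,G$ be continuous with at most quadratic growth, and let $\partial_xF,\partial_xG$ be bounded and Lipschitz. Suppose that
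\[
G+\tfrac12\phi*\mu\qquad\text{and}\qquad F-\tfrac{\sigma^2}2(\tr\nabla^2\phi)*\mu
\]
are Lasry--Lions monotone. Then the master equation with Hamiltonian \eqref{H} has a unique bounded Lipschitz solution for every $T$. In particular this holds if $\phi$ is positive definite and $F,G$ are Lasry--Lions monotone.
\end{theorem}

\begin{proof}
We first truncate. Let $\chi\in C_c^\infty(\R^d;\R^d)$ be the identity on the unit ball, and put
\[
L_R=\tfrac12|a|^2+R\chi(a/R)\cdot\nabla\phi*\mu(x)+F(x,\mu).
\]
For large $R$, Assumptions \ref{A1}, \ref{A2} and \ref{A3}(N) hold. Along a solution of \eqref{pont} we have $|\beta|\le|Y|+C$ and $|\partial_xL_R|\le C(1+|\beta|)$, with $C$ independent of $R$. Gronwall's lemma bounds $Y$, and hence all fields and feedbacks, independently of $R$. Take $R$ larger than the bound on the feedbacks.

Let $\alpha^1,\alpha^2$ be bounded by $R$, and put $\mu_t^i=\Law^0(X_t^i)$. Define
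\[
\mathcal E_t=\tfrac12\iint\phi(x-y)\,\Delta\mu_t(\mathrm dx)\Delta\mu_t(\mathrm dy),\qquad \mathcal E_{t_0}=0 .
\]
Apply It\^o's formula to $\phi(X^i-\tilde X^k)$, where $\tilde X^k$ is a conditionally independent copy of $X^k$. The common noise cancels. Since $\nabla\phi$ is odd,
\[
\frac{\mathrm d\mathcal E_t}{\mathrm dt}=\sum_{i,k=1}^2(-1)^{i+k}\E_1\big[\alpha_t^i\cdot\nabla\phi*\mu_t^k(X_t^i)\big]+\frac{\sigma^2}2\big\langle(\tr\nabla^2\phi)*\Delta\mu_t,\Delta\mu_t\big\rangle .
\]
Take $\hat\alpha^1=\alpha^2$ and $\hat\alpha^2=\alpha^1$. The right side of \eqref{ex} minus its left side is then the expectation of
\begin{multline*}
\big\langle G(\cdot,\mu_T^1)-G(\cdot,\mu_T^2),\Delta\mu_T\big\rangle+\mathcal E_T\\
+\int_{t_0}^T\Big\langle F(\cdot,\mu_t^1)-F(\cdot,\mu_t^2)-\frac{\sigma^2}2(\tr\nabla^2\phi)*\Delta\mu_t,\ \Delta\mu_t\Big\rangle\dd t ,
\end{multline*}
which is nonnegative. By Remark \ref{bounded}, the truncated equation has a unique Lipschitz solution, and it is bounded independently of $R$.

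The truncated Hamiltonian equals \eqref{H} where $|p|<R-\|\nabla\phi\|_\infty$. So any given bounded field solves one equation if and only if it solves the other, once $R$ is large. This proves existence and uniqueness. Finally, if $\phi$ is positive definite, then so is $-\tr\nabla^2\phi$.
\end{proof}

\section{Classification of benchmark games}
We call potentials $f(t,y)$ and $g(y)$ \emph{admissible} if they and their spatial gradients are continuous, and if these gradients are bounded and Lipschitz in $y$, uniformly in $t$. If $\sigma>0$ and $S$ is $\W$-Lipschitz, then the data \eqref{bench} satisfy Assumptions \ref{A1}, \ref{A2} and \ref{A3}(N).

\begin{theorem}\label{class}
Fix $T>0$ and $\sigma>0$, and let $S:\Pp(\R^d)\to\R^d$ be $\W$-Lipschitz. Assume that $d\ge2$, or that $d=1$ and $S(\mu)$ depends only on the mean of $\mu$. For the games \eqref{bench}, the following are equivalent.
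\begin{itemize}
\item[(i)] For all admissible $f,g$ and all $\sigma_0\ge0$, the master equation has a Lipschitz solution on $[0,T]$.
\item[(ii)] For $\sigma_0=0$, all $f\in C_c^\infty((0,T)\times\R^d)$ and all $g\in C_c^\infty(\R^d)$, there is at most one equilibrium from each $(t_0,\xi)$.
\item[(iii)] $S(\mu)=\Theta\int x\,\mu(\mathrm dx)+s_0$, where $s_0\in\R^d$ and $\Theta$ satisfies \eqref{firm}.
\end{itemize}
\end{theorem}

The main work is the construction of two equilibria. Let $\ell\ge1$ be a Lipschitz constant of $S$. For $x=(x_1,\dots,x_N)\in(\R^d)^N$, put $S_N(x)=S(\frac1N\sum_j\delta_{x_j})$. Given $z\in\R^d$, let $e=(z,0,\dots,0)$ and
\[
q(x)=S_N(x+e)-S_N(x),\qquad\text{so that }|q(x)|\le\ell|z|/N .
\]

\begin{lemma}\label{twoeq}
Suppose that $q(x)\notin\{0,z\}$, and that $2|e_j-q(x)|<|x_j-x_{j'}|$ for all $j\ne j'$. Suppose also that one of the following holds:
\begin{itemize}
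\item[(A)] $q$ is not constant on any neighborhood of $x$;
\item[(B)] $N=1$ and $q(x)\cdot(z-q(x))<0$.
\end{itemize}
Then statement (ii) of Theorem \ref{class} fails.
\end{lemma}

\begin{proof}
We first build two strict equilibria of a deterministic two-period game in which agents must visit prescribed wells. We then restore the noise.

\textbf{Step 1: the wells.} In case (A), choose $x'$ close to $x$ with $q(x')\ne q(x)$. In case (B), take $x'=x$. The target configuration of equilibrium $i$ at period $k$ is $x_k^i=(x_k^{i,j})_{j\le N}$, where
\[
x_1^1=x+e,\qquad x_2^1=x'+e,\qquad x_1^2=x,\qquad x_2^2=x' .
\]
Put $s_k^i=S_N(x_k^i)$ and $q_k=s_k^1-s_k^2$, so that $q_1=q(x)$ and $q_2=q(x')$. For each label $I=(i,j)$, place a well at period $k$ at the relative position
\begin{equation}\label{wells}
y_k^I=x_k^{i,j}-s_k^i .
\end{equation}
Let $p^I=y_1^I+s_1^2$. Then $p^{(2,j)}=x_j$ and $p^{(1,j)}=x_j+e_j-q_1$. By hypothesis these $2N$ points are distinct, and $p^{(i,j)}$ is strictly closer to $x_j$ than to any other $x_{j'}$.

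An agent of type $j$ starts at $Ax_j$, where $A$ will be large. If it faces the benchmarks $s^i$ and visits the wells $I$ and then $I'$, its cost is
\begin{equation}\label{cost}
C^{i,j}(I,I')=\frac12\big|y_1^I+s_1^i-Ax_j\big|^2+\frac1{2\varepsilon}\big|y_2^{I'}-y_1^I+s_2^i-s_1^i\big|^2+c(I).
\end{equation}

\textbf{Step 2: strict optimality.} We choose $x'$, then $\varepsilon$, then $A$ and $c$, so that $I=I'=(i,j)$ is the unique minimizer of $C^{i,j}$ for every $(i,j)$.

As $x'\to x$, the vector in the second term of \eqref{cost} tends to $y_1^{I'}-y_1^I$, which vanishes only for $I'=I$. We fix $x'$ so close to $x$ that $I'=I$ is strictly best for every $I$ and $i$. This choice does not depend on $\varepsilon$, $A$ or $c$.

Next put
\[
k^i(I)=\frac12|y_1^I+s_1^i|^2+\frac1{2\varepsilon}|y_2^I-y_1^I+s_2^i-s_1^i|^2 .
\]
Since $y_k^{(1,j)}-y_k^{(2,j)}=e_j-q_k$, expanding the squares gives
\[
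k^1(1,j)+k^2(2,j)-k^1(2,j)-k^2(1,j)=(e_j-q_1)\cdot q_1-\frac1\varepsilon|q_2-q_1|^2 .
\]
This is negative for all $j$: in case (A) if $\varepsilon$ is small, and in case (B) with $\varepsilon=1$. We can therefore choose numbers $c'(I)$ with
\[
k^1(1,j)-k^1(2,j)<c'(2,j)-c'(1,j)<k^2(1,j)-k^2(2,j).
\]
Then $k^i+c'$ is strictly smaller at $(i,j)$ than at $(3-i,j)$.

Finally, for $I=(i',j')$ set $c(I)=c'(I)+A\big(x_{j'}\cdot p^I-\frac12|x_{j'}|^2\big)$. Up to a term that does not depend on $I$,
\[
C^{i,j}(I,I)=k^i(I)+c'(I)+\frac A2\big(|p^I-x_j|^2-|p^I-x_{j'}|^2\big).
\]
The last bracket vanishes if $j'=j$ and is positive otherwise. For large $A$, the minimizer is as required.

\textbf{Step 3: smooth potentials.} We now keep the targets, $\varepsilon$, $A$ and $c$ fixed, and treat the four benchmarks as parameters. Replace each $s_k^i$ in \eqref{wells} and \eqref{cost} by a vector $\tilde s_k^i$ with $|\tilde s_k^i-s_k^i|\le\zeta$. Fix $0<\zeta<|q_1|/2$ so small that the minimizers stay the same, with a uniform gap. The wells move with the parameters, so the absolute position $y_k^{(i,j)}+\tilde s_k^i$ of the minimizer is always exactly $x_k^{i,j}$.

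Let $t_2=T$, $t_1=T-\varepsilon\tau$ and $t_0=t_1-\tau$, where $\tau$ is small. Let $\mathbb W^j$ be the law of $Ax_j+\sigma(B_\cdot-B_{t_0})$. Put $c_1=c$ and $c_2=0$. With a standard mollifier $\chi_r$ on $\R^d$, define
\[
g_k(y)=-\sigma^2\log\Big(1+\frac1r\sum_Ie^{-c_k(I)/(\sigma^2\tau)}\chi_r(y-y_k^I)\Big)\in C_c^\infty(\R^d).
\]
Let $\mathbb Q^{i,j}$ be the probability measure whose density with respect to $\mathbb W^j$ is proportional to
\[
\exp\Big(-\sigma^{-2}\big[g_1(X_{t_1}-\tilde s_1^i)+g_2(X_{t_2}-\tilde s_2^i)\big]\Big).
\]
The function $re^{-g_k/\sigma^2}$ is $r$ plus a weighted sum of approximate Dirac masses. As $r\to0$, the law of $(X_{t_1},X_{t_2})$ under $\mathbb Q^{i,j}$ therefore converges in $\W$, uniformly in the parameters. The limit gives the point $(y_1^I+\tilde s_1^i,\,y_2^{I'}+\tilde s_2^i)$ a weight proportional to $\exp(-C^{i,j}(I,I')/(\sigma^2\tau))$. By the uniform gap, we can fix $\tau$ and then $r$ such that $t_0>0$ and
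\begin{equation}\label{conc}
\E^{\mathbb Q^{i,j}}\big|X_{t_k}-x_k^{i,j}\big|\le\frac{\zeta}{2\ell}
\end{equation}
for all $i,j,k$ and all parameters. Let $M$ bound $|g_k|+|\nabla g_k|$ uniformly in the parameters.

\textbf{Step 4: two exact equilibria.} Let $\tilde s=(\tilde s^1,\tilde s^2)$ be a pair of continuous paths on $[t_0,T]$ with $|\tilde s^i(t_k)-s_k^i|\le\zeta$, and use $\tilde s^i(t_k)$ as the parameters. With a mollifier $\varsigma_h$ in time, set
\[
f(t,y)=\varsigma_h(t-t_1)\,g_1(y),\qquad g=g_2 .
\]
Here $h$ is small enough that $f$ is supported in $(t_0,T)\times\R^d$.

By the logarithmic transformation \cite{Fleming,BD}, the optimal law of an agent who starts at $Ax_j$ and faces the path $\tilde s^i$ has density proportional to
\begin{equation}\label{gibbs}
\exp\Big(-\sigma^{-2}\Big[\int_{t_0}^Tf\big(t,X_t-\tilde s^i(t)\big)\dd t+g\big(X_T-\tilde s^i(T)\big)\Big]\Big)
\end{equation}
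with respect to $\mathbb W^j$. Let $\mu_t^i$ be the average over $j$ of its marginals at time $t$, and define
\[
\mathcal T\tilde s=\big(S(\mu_\cdot^1),S(\mu_\cdot^2)\big).
\]
By \eqref{pont}, the optimal controls are bounded by $2M$. Hence the paths $\mathcal T\tilde s$ are $\frac12$-H\"older, with a constant $C_*$ that does not depend on $h$ or $\tilde s$.

Let $\mathcal K$ be the set of pairs $\tilde s$ as above with H\"older constant at most $C_*$. It is convex and compact, and it is nonempty after enlarging $C_*$. As $h\to0$, the integral in \eqref{gibbs} stays bounded by $M$ and converges to $g_1(X_{t_1}-\tilde s^i(t_1))$ in $\mathbb L^2(\mathbb W^j)$, uniformly on $\mathcal K$. So for small $h$, \eqref{conc} holds for the optimal laws with $\zeta/\ell$ on the right side. Therefore $|S(\mu_{t_k}^i)-s_k^i|\le\zeta$, and $\mathcal T$ maps $\mathcal K$ into itself.

The map $\mathcal T$ is continuous, because the densities \eqref{gibbs} depend continuously on $\tilde s$ in the supremum norm. Schauder's theorem gives a fixed point. It determines a single pair $(f,g)$ for which both $\tilde s^1$ and $\tilde s^2$ are benchmark paths of equilibria with initial law $\frac1N\sum_j\delta_{Ax_j}$. These equilibria are distinct, since $|\tilde s^1(t_1)-\tilde s^2(t_1)|\ge|q_1|-2\zeta>0$.
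\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
Assume (iii). Take $L^\circ=f(t,y-s_0)$ and $G^\circ=g(y-s_0)$. They do not depend on the measure, so they are Lasry--Lions monotone, and Theorem \ref{frame} gives (i). Theorem \ref{main} shows that (i) implies (ii).

Assume (ii), and let $N>\ell$. Then $q(x)\ne z$ for all $x$ whenever $z\ne0$. Let $x^\circ\in(\R^d)^N$ have distinct entries. There is a ball $O$ around $x^\circ$ on which the separation hypothesis of Lemma \ref{twoeq} holds for all small $z$. By case (A), $q$ is locally constant on $O\cap\{q\ne0\}$. Every nonzero level set of $q$ is then open and closed in $O$, so $q$ is constant on $O$.

Thus small increments of $S_N$ in its first variable do not depend on the base point near $x^\circ$. By symmetry the same holds in every variable. All second distributional derivatives of $S_N$ therefore vanish near $x^\circ$. So $S_N$ is locally affine on the set of configurations with distinct entries.

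If $d\ge2$, this set is connected and dense, so $S_N$ is affine. Being symmetric, it has the form $\Theta\frac1N\sum_jx_j+s_0$. Evaluating at Dirac masses shows that $\Theta$ and $s_0$ do not depend on $N$. Empirical measures are $\W$-dense, so $S(\mu)=\Theta\int x\dd\mu+s_0$.

If $d=1$ and $S$ is a function of the mean, then this function is locally affine on $\R$, and we reach the same conclusion.

Finally take $N=1$, so that $q=\Theta z$. If \eqref{firm} failed at $z$, then $\Theta z\notin\{0,z\}$, and case (B) of Lemma \ref{twoeq} would contradict (ii). This proves (iii).
\end{proof}

\begin{remark}
For $d\ge2$, the theorem excludes every bounded non-constant Lipschitz benchmark, however small its Lipschitz constant. The counterexamples use time-dependent potentials and $\sigma_0=0$. We do not claim necessity for autonomous potentials or for a fixed $\sigma_0>0$. For $d=1$ and general $S$, the proof shows only that $S_N$ is affine in the order statistics, and we leave that case open.
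\end{remark}

\end{document}
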